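\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{statement}{Statement}{\bfseries}{\itshape}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\E{{\bf E}}
\def\II{{\bf 1}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cS{{\mathcal S}}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\ev{\operatorname{ev}}

\begin{document}
\mainmatter

\title{The Optimal Investment Boundary for Several Nondegenerate Lognormal Factors Is Differentially Transcendental}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Investment Boundary for Several Factors}
\institute{}
\maketitle

\begin{abstract}
We study the perpetual investment timing problem in which a fixed positive cost buys a project with $d$ revenue and cost components, at least one of them a revenue. The components are geometric Brownian motions with a nondegenerate covariance matrix, and the discount rate is positive and exceeds their growth rates. We prove that a threshold strategy for a differentially algebraic function of the components can be optimal in all initial states if and only if $d=1$. For $d\ge2$ and all such parameters, no open piece of the optimal boundary, or of the value function in the continuation region, is differentially algebraic. This excludes finite formulas built from elementary, Bessel and hypergeometric functions and implicit equations. The proof attaches a formal series to the boundary and shows that its coefficients lie in no finitely generated field.
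\end{abstract}

\section{Introduction}

An investor who can start a project at any moment by paying a sunk cost has to choose a stopping time that maximizes the expected discounted gain. This is the basic model of real options theory \cite{MS,DP}. Its usual answer is a threshold strategy: invest once the present value reaches a certain level. Arkin and Slastnikov \cite{AS} asked for which processes this answer is right. They gave necessary and sufficient conditions when the present value is a one-dimensional diffusion. In their examples the level is given either by an explicit formula or by one equation involving a confluent hypergeometric function.

Most projects depend on several prices, for example those of two products, or of an output and a fuel. The standard model then takes the present value to be a sum of geometric Brownian motions with signs. A threshold strategy now needs an \emph{index}, a function of the factors which is compared with a level. The optimal rule is always of this kind for some index. So the question of \cite{AS} becomes: can this index be written down?

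Several candidates have been proposed. Linear indices were studied by Olsen and Stensland \cite{OS} and by Hu and {\O}ksendal \cite{HO}. They turned out to be optimal only in trivial cases \cite{CI,NR}. Adkins and Paxson \cite{AP} proposed a quasi-analytical boundary defined by a finite system of equations, which was later found to be suboptimal \cite{LRS,Co}. In models of this kind the true boundary has been characterized by nonlinear integral equations \cite{CS,DF}. These results dispose of particular formulas. They leave open that a more elaborate formula exists, perhaps for special parameters or on a part of the boundary.

We prove that there is none in the class of \emph{differentially algebraic} functions. This class contains the elementary functions, the normal distribution function, and the Bessel, hypergeometric and elliptic functions. It is closed under composition and under solving finite nondegenerate systems of equations. The result holds for any number $d\ge2$ of factors with a nondegenerate covariance matrix, any division into revenues (at least one) and costs, any positive fixed cost, and any positive discount rate above the growth rates. No parameter values are excepted. To our knowledge it was not known even that the two-factor boundary is never an algebraic curve.

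The obstruction is arithmetic. Near a coordinate axis the boundary determines a formal series. Each power solution that enters this series brings the square root of a value of a fixed quadratic polynomial. We show that these roots cannot all lie in one finitely generated field, whereas an algebraic differential equation would force them to.

Several tools are borrowed. The last implication goes back to Hurwitz and Ostrowski \cite{Hu,Os}. Our Laplace transform identity in a quadrant, and its stepwise continuation, follow the kernel method for reflected Brownian motion \cite{DM}. Differential transcendence has been studied for that linear problem in \cite{BM}. In finance, Gerhold \cite{Ge} proved that implied volatility lies outside the smaller class of D-finite functions.

Section 2.1 gives the assumptions and the regularity of the boundary. Section 2.2 derives a Laplace transform identity from the two-factor free-boundary problem. Section 2.3 turns it into a formal solution, and Section 2.4 studies the arithmetic of this solution. The main result, Theorem 2, is proved in Section 2.5.

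\section{Investment Timing Problem}

Let $X^1_t,\dots,X^d_t$ be the present values of the components of a project. Put $\eps_i=1$ for a revenue and $\eps_i=-1$ for a cost, and assume $\eps_1=1$. Let $I>0$ be the investment cost. The problem is
\begin{equation}\label{prob}
V(y)=\sup_\tau\E^y g(X_\tau)e^{-\rho\tau}\II_{\{\tau<\infty\}},\qquad g(y)=\sum_{i=1}^d\eps_iy_i-I,
\end{equation}
where $\tau$ runs over all stopping times. By scaling we take $I=1$. A continuous index $J$ on $(0,\infty)^d$ and a level $p$ define the threshold strategy
\[
\tau_{J,p}=\inf\{t\ge0:\ J(X_t)\ge p\}.
\]

\begin{definition}
A real-analytic function on a connected open set is \emph{differentially algebraic} if it and all its partial derivatives generate a field of finite transcendence degree over $\R$.
\end{definition}

In one variable this means that the function satisfies a nontrivial polynomial differential equation; see \cite{Os,Ru}. By analytic continuation, the property holds on the whole domain once it holds on an open part of it.

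\subsection{Mathematical Assumptions}

Throughout the paper $B$ is a multidimensional Wiener process and
\begin{equation}\label{ass}
\begin{gathered}
dX^i_t=X^i_t(\alpha_i\,dt+\sigma_i\cdot dB_t),\qquad \rho>\max(0,\alpha_1,\dots,\alpha_d),\\
\text{the matrix } a=(a_{ij})=(\sigma_i\cdot\sigma_j)\text{ is positive definite.}
\end{gathered}
\end{equation}
Put $\mu_i=\alpha_i-a_{ii}/2$ and
\[
Q(\theta)=\tfrac12\sum a_{ij}\theta_i\theta_j+\sum\mu_i\theta_i-\rho .
\]
In the variables $\log y_i$ the generator minus $\rho$ is the constant-coefficient operator $L=Q(\nabla)$. The polynomial $Q$ is strictly convex, and it is negative at $0$ and at the unit vectors $e_i$. If $\theta$ is real and $Q(\theta)=0$, then $e^{-\rho t}\prod_i(X^i_t)^{\theta_i}$ is a martingale. Define $\gamma_i>1$ and, for $i\ge2$, $\eta_i>1$ by
\[
Q(\gamma_ie_i)=0,\qquad Q(\eta_ie_1+(1-\eta_i)e_i)=0 .
\]
With the single revenue $X^i$ the optimal threshold is $p_i=\gamma_i/(\gamma_i-1)$ \cite{MS,AS}.

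We allow $y\in[0,\infty)^d$. Setting $y_i=0$ removes the $i$-th factor. Put
\[
W=V-g,\qquad f=-Lg=\sum\eps_i(\rho-\alpha_i)y_i-\rho,
\]
and let $\cS=\{W=0\}$ and $\cC=(0,\infty)^d\setminus\cS$. By the standard theory \cite{Kr}, $V$ has locally $L^q$ second derivatives in the open orthant for every finite $q$. There $LW=f\II_{\cC}$ a.e., and $f\ge0$ on $\cS$.

The function $V$ is a supremum of affine functions whose slope in $y_i$ lies between $0$ and $\eps_i$. Hence $W$ is convex, Lipschitz, and nonincreasing in each revenue. So $\cS=\{y_1\ge b(y')\}$ for a convex function $b\ge0$ of $y'=(y_2,\dots,y_d)$. We have
\begin{equation}\label{upper}
1-\sum_{i\ge2,\ \eps_i=1}y_i\ \le\ b(y')\ \le\ p_1+\sum_{\eps_i=-1}\frac{\eta_i}{\eta_i-1}\,y_i .
\end{equation}
The lower bound holds because $g\ge0$ on $\cS$. The upper bound is the argument of \cite{OS,HO}. Split $y_1$ into parts to be exchanged separately for $1$ and for each cost $y_i$. Each exchange is optimal at once at the ratio $p_1$ or $\eta_i/(\eta_i-1)$, and a supremum is subadditive.

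Being finite, convex and closed, $b$ is continuous on the closed orthant. The set $\cD=\{y'\in(0,\infty)^{d-1}:b(y')>0\}$ is connected, by (\ref{upper}) and the monotonicity in the revenues. Hence $\cC$ is connected too. The graph of $b$ over $\cD$ is the \emph{optimal boundary}.

We use the regularity theory of the obstacle problem in the following form \cite{Ca1,Ca2,KN}; see also \cite{RT} for variable right-hand sides.

\smallskip\noindent{\bf (R)} {\it Let $W\ge0$ be bounded and satisfy $LW=f\II_{\{W>0\}}$ in a ball centered at a free boundary point. Let $f\ge c>0$ be analytic with bounded derivatives, and let $\{W>0\}$ be the subgraph of a Lipschitz function. Then this function is analytic, and $W$ continues analytically from $\{W>0\}$ across the graph. In the ball of half the radius, the derivatives of the graph and of $W|_{\{W>0\}}$ are bounded. The bounds depend only on the order, $L$, the radius, $c$, the Lipschitz constant, $\sup W$ and the bounds for $f$ and its derivatives.}
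\smallskip

Here a linear change of variables and an exponential factor reduce $L$ to the Laplacian, with a positive Lipschitz right-hand side. The Lipschitz graph gives the contact set a uniform density, which yields the $C^{1,\alpha}$ estimate. The rest comes from the hodograph transformation.

\begin{lemma}\label{reg}
Let $\bar y'\in[0,\infty)^{d-1}$ and $b(\bar y')>0$. Then $f>0$ at $\bar y=(b(\bar y'),\bar y')$. In the part of a neighborhood of $\bar y$ with positive coordinates, $b$ is analytic, and each derivative of $\log b$ and of $W|_{\cC}$ in the logarithmic variables is bounded.
\end{lemma}

\begin{proof}
To prove $f(\bar y)>0$ we may remove the factors with $\bar y_i=0$. Suppose $f(\bar y)=0$. The half-space $\{f<0\}$ has $\bar y$ on its boundary, and in it $W>0$ and $LW<0$. Hopf's lemma gives $\nabla W(\bar y)\ne0$. This is impossible at a minimum of a $C^1$ function.

By convexity, $y_i|\partial_ib|$ is bounded on bounded sets. So $\log b$ is uniformly Lipschitz in the logarithmic variables near $\bar y'$. Now apply (R) in balls of a fixed small radius in these variables. \qed
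\end{proof}

\subsection{Threshold Strategies and Free-Boundary Problem}

In Sections 2.2--2.4 we take $d=2$ and write $\eps=\eps_2$, $\gamma=\gamma_1$. In the variables $x=\log(y_1/p_1)$, $z=\log(y_2/p_2)$ we have
\[
g=p_1e^x+\eps p_2e^z-1,
\]
and the optimal boundary is a curve $x=h(z)$, defined at least for $z<0$. When $\eps=1$ the two factors play symmetric roles. A tilde marks objects defined with the factors interchanged.

The roots of $Q(\cdot,s)$ are
\[
\beta_\pm(s)=\frac{-a_{12}s-\mu_1\pm\sqrt{\Delta(s)}}{a_{11}},
\]
where
\[
\Delta(s)=(a_{12}s+\mu_1)^2-2a_{11}Q(0,s)=\det a\cdot(\nu-s)(s-\nu_-),\qquad \nu_-<0,\quad \nu>1 .
\]
The principal square root is holomorphic for $\re s>\nu_-$ off the cut $[\nu,\infty)$. On the cut we take the limit from above. Since $\re\Delta(s)\ge\Delta(\re s)$,
\begin{equation}\label{sheet}
\re\sqrt{\Delta(s)}\ge0,\qquad \re\beta_-(s)\le\re\beta_-(\re s).
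\end{equation}
Also $\beta_+(0)=\gamma$, and $\beta_-<0<\beta_+$ on $[0,1]$.

We first locate the boundary, by comparison with threshold strategies as in \cite{AS}. Let $\tau$ be the first time at which $X^1$ reaches $y_1e^\xi$, where $\xi>0$. An exponential change of measure gives
\[
\E^y e^{-\rho\tau}(X^2_\tau/y_2)^\lambda\II_{\{\tau<\infty\}}=e^{-\beta_+(\lambda)\xi},\qquad\lambda=0,1 .
\]
So for $y\in\cS$ we have $(y_1e^\xi-1)e^{-\gamma\xi}+\eps y_2e^{-\beta_+(1)\xi}\le g(y)$. Differentiating at $\xi=0$ gives
\[
b(y_2)\ge p_1-\eps\,\frac{\beta_+(1)}{\gamma-1}\,y_2 .
\]
In the other direction we have (\ref{upper}) if $\eps=-1$. If $\eps=1$, convexity gives $b(y_2)\le p_1(1-y_2/p_2)$ on $[0,p_2]$. Thus, with positive constants $k_1,k_2$,
\begin{equation}\label{size}
k_1e^z\le-\eps h(z)\le k_2e^z\qquad\text{as }z\to-\infty .
\end{equation}

If $\eps=-1$, the half-plane $x\le0$ lies in $\cC$, and we put $U=W$.

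If $\eps=1$, then $\cC$ is the part of the quadrant $\Pi=\{x\le0,\ z\le0\}$ below a decreasing curve. This curve is a Lipschitz graph after a rotation. Lemma \ref{reg}, applied in both orders of the factors, and interior estimates show that all derivatives of $W$ are bounded in $\cC$. Let $U$ be an extension of $W|_{\cC}$ to the plane with all derivatives bounded \cite[Ch.~VI]{St}. The function $R=LU-f$ vanishes on $\cC$. By (\ref{size}) and its counterpart, each point of $\Pi$ is within $O(e^{x+z})$ of $\cC$. Hence on $\Pi$ the function $R$ and its derivatives are $O(e^{N(x+z)})$ for every $N$.

In both cases put $w_n(z)=\partial_x^nU(0,z)$ for $z\le0$. These functions have bounded derivatives of all orders, and so has $h$ near $-\infty$. For every $N$, as $z\to-\infty$,
\begin{gather}
\tfrac12a_{11}w_{n+2}+(a_{12}\partial_z+\mu_1)w_{n+1}+Q(0,\partial_z)w_n=\partial_x^nf(0,z)+O(e^{Nz}),\label{rec}\\
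\sum_{n<N}w_{n+j}\frac{h^n}{n!}=O(e^{Nz}),\qquad j=0,1 .\label{paste}
\end{gather}
Relation (\ref{paste}) is Taylor's formula for value matching and smooth pasting.

These relations are local. The next lemma supplies the global information. Write $\hat\varphi(s)=\int_{-\infty}^0\varphi(z)e^{-sz}dz$. For functions on $\Pi$, the hat denotes the analogous double transform with kernel $e^{-\theta_1x-\theta_2z}$. Fix $s_0\in(-1,0)$ such that $s_0>\max(\nu_-,1-\eta_2)$ and $\beta_-<0$ on $[s_0,0]$.

\begin{lemma}
For $\re s=s_0$,
\begin{equation}\label{kernel}
\hat w_1(s)=\beta_+(s)\hat w_0(s)+\Sigma(s).
\end{equation}
If $\eps=-1$, then $\Sigma=\beta_+G_0-G_1$, where
\begin{equation}\label{Sminus}
G_j(s)=\int_{-\infty}^0\partial_x^jg(0,z)e^{-sz}dz+\int_0^\infty\partial_x^jV(0,z)e^{-sz}dz .
\end{equation}
If $\eps=1$, then, with $\theta=(\beta_-(s),s)$ and $v_j(x)=\partial_z^jU(x,0)$,
\begin{equation}\label{Splus}
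\begin{split}
\tfrac12a_{11}\Sigma(s)={}&\hat f(\theta)+\hat R(\theta)-a_{12}U(0,0)-\tfrac12a_{22}\hat v_1(\theta_1)\\
&-(\tfrac12a_{22}\theta_2+a_{12}\theta_1+\mu_2)\hat v_0(\theta_1).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{sheet}), $\re\beta_-(s)<0$ on the line $\re s=s_0$.

Let $\eps=-1$. The payoff is bounded by a multiple of $y_1^\gamma$ and by a multiple of $y_1^{\eta_2}y_2^{1-\eta_2}$. Both give martingales after discounting, so
\begin{equation}\label{decay}
0\le V\le{\rm const}\cdot\min\bigl(e^{\gamma x},\,e^{\eta_2x-(\eta_2-1)z}\bigr).
\end{equation}
The same bound holds for $V_x$, since $0\le V_x(x,z)\le V(x+\log2,z)$ by convexity in $y_1$. Therefore $\int_\R V(x,z)e^{-sz}dz$ is a bounded $C^1$ function of $x\le0$. It is annihilated by $Q(\partial_x,s)$, so it is a multiple of $e^{\beta_+(s)x}$. Comparing its value and its derivative at $x=0$ gives (\ref{kernel}).

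Let $\eps=1$. For $\re\theta_1,\re\theta_2<0$, integration by parts on $\Pi$ gives
\begin{align*}
\hat f+\hat R={}&Q(\theta)\hat U+a_{12}U(0,0)\\
&+\tfrac12a_{11}\hat w_1(\theta_2)+(\tfrac12a_{11}\theta_1+a_{12}\theta_2+\mu_1)\hat w_0(\theta_2)\\
&+\tfrac12a_{22}\hat v_1(\theta_1)+(\tfrac12a_{22}\theta_2+a_{12}\theta_1+\mu_2)\hat v_0(\theta_1).
\end{align*}
At $\theta=(\beta_-(s),s)$ we have $Q(\theta)=0$, and the coefficient of $\hat w_0$ is $-\frac12a_{11}\beta_+(s)$. \qed
\end{proof}

\subsection{Formal Solution to Free-Boundary Problem}

The branch point $\nu$ prevents us from simply expanding $h$ in exponentials. We expand it instead in integrals of exponentials, and then keep only the point masses on the real axis.

Let $\cB$ be the algebra of germs at $z=-\infty$ of complex functions with all derivatives bounded. An element has \emph{order at least} $\ell$ if it is $O(e^{\ell'z})$ for all $\ell'<\ell$. The Landau--Kolmogorov inequality on half-lines shows that its derivatives then have order at least $\ell$ too.

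For $0<\omega<\pi/2$ put
\[
K_\omega=[0,\nu]\cup\{\nu+re^{-i\phi}:\ r\ge0,\ 0\le\phi\le\omega\}.
\]
Let $\cE_\omega\subset\cB$ consist of the functions $\int e^{\zeta z}m(d\zeta)$, where $m$ is a complex measure with compact support in $K_\omega$ whose restriction to $\R$ has finite support. For $0<\ell\le\infty$, let $\cA_\ell$ consist of those $\varphi\in\cB$ which, for every $\omega$ and every $\ell'<\ell$, can be written as
\begin{equation}\label{repr}
\varphi(z)=\int e^{\zeta z}m(d\zeta)+O(e^{\ell'z}),
\end{equation}
with the integral in $\cE_\omega$.

Formal series $\sum c_\lambda Z^\lambda$ will have real exponents, finitely many below any bound. They form a field with the derivation $\delta=Z\,d/dZ$. The variable $Z$ stands for $e^z$.

\begin{lemma}\label{alg}
{\rm(a)} $\cA_\ell$ is an algebra closed under differentiation. If $\ell\ge1$, the product of two of its elements of order at least $1$ lies in $\cA_{\ell+1}$.

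{\rm(b)} For real $\lambda<\ell'$, the number $[\varphi]_\lambda=m(\{\lambda\})$ does not depend on the representation {\rm(\ref{repr})}. The map $\pi\varphi=\sum[\varphi]_\lambda Z^\lambda$ is an algebra homomorphism on $\cA_\infty$, and $\pi(\varphi')=\delta\pi\varphi$. If $\varphi=O(e^{\ell z})$, then $\pi\varphi=O(Z^\ell)$.

{\rm(c)} Let $\varphi\in\cA_\ell$ be continuous on $(-\infty,0]$. Then $\hat\varphi$ continues meromorphically to $\{\re s<\ell\}\setminus[\nu,\infty)$. In each half-plane $\re s\le\ell'<\ell$ it is bounded for large $|s|$ and has finitely many poles. They are simple and lie in $[0,\nu)$.
\end{lemma}

\begin{proof}
The set $K_\omega$ is closed under addition, and a sum of two of its points is real only if both are real. So $\cE_\omega$ is an algebra, and restriction of measures to $\R$ commutes with convolution. Differentiation multiplies $m$ by $\zeta$. If $\varphi,\psi$ have remainders $r_1,r_2$ in (\ref{repr}), then $\varphi\psi$ has the remainder $r_1\psi+r_2\varphi-r_1r_2$. This proves (a).

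For (b) it remains to show the following: if $\varphi\in\cE_\omega$ is $O(e^{\ell z})$, then $m(\{\lambda\})=0$ for real $\lambda<\ell$. The function $\varphi$ is entire of exponential type and is bounded in the quadrant $\re z\le0$, $\im z\le0$. Hence $e^{-\ell z}\varphi(z)$ is bounded on the sides of the quadrant. By the Phragm\'en--Lindel\"of theorem it is bounded inside. For real $z<0$, dominated convergence gives
\[
m(\{\lambda\})e^{\lambda z}=\lim_{T\to\infty}\frac1T\int_0^T\varphi(z-i\xi)e^{i\lambda\xi}d\xi=O(e^{\ell z}),
\]
and the claim follows.

For (c), note that $\hat\varphi(s)$ is $\int(\zeta-s)^{-1}m(d\zeta)$ plus the transform of the remainder, and that $\omega$ is arbitrarily small. \qed
\end{proof}

\begin{statement}\label{expansion}
The functions $h$ and $w_n$ belong to $\cA_\infty$. Moreover,
\begin{equation}\label{outgoing}
[w_1]_\lambda=\beta_+(\lambda)[w_0]_\lambda\qquad\text{for }\lambda\ge\nu .
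\end{equation}
\end{statement}

\begin{proof}
i) By (\ref{size}) and (\ref{paste}), the functions $h,w_0,w_1$ have order at least $1$. By (\ref{rec}), so has $w_2-\kappa$, where $\kappa>0$ is $2/a_{11}$ times the value of $f$ at $y=(p_1,0)$.

Let $\ell\in[1,\infty]$ be the largest number such that $h,w_0,w_1\in\cA_\ell$. By (\ref{rec}), all $w_n$ lie in $\cA_\ell$. Up to remainders of arbitrarily high order, (\ref{paste}) says that
\[
w_0=-h\bigl(w_1+\tfrac12w_2h+\cdots\bigr),\qquad
w_1+\kappa h=-h\bigl(w_2-\kappa+\tfrac12w_3h+\cdots\bigr),
\]
with finite sums. Lemma \ref{alg}(a) therefore gives
\begin{equation}\label{gain}
w_0\in\cA_{\ell+1},\qquad w_1+\kappa h\in\cA_{\ell+1}.
\end{equation}
If $\eps=1$, define $\tilde\ell$ in the same way with the factors interchanged. Then $v_0,v_1\in\tilde\cA_{\tilde\ell}$.

ii) Call a finite $\ell^*>0$ \emph{admissible} if $\eps=-1$, or if $\eps=1$ and
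\[
\max_{0\le\sigma\le\ell^*}\re\beta_-(\sigma)<\tilde\ell .
\]
Move the cut to the ray $\nu+e^{-i\omega}[0,\infty)$, continuing $\beta_\pm$ from the upper half-plane. This changes $\beta_\pm$ only in $K_\omega\setminus\R$. Let $\Omega$ be the strip $s_0\le\re s\le\ell^*$ cut along this ray, with both edges of the cut included. We claim that for admissible $\ell^*$ and small $\omega$:

\smallskip\noindent{\bf (P)} {\it $\Sigma$ continues meromorphically to $\Omega\setminus\{\nu\}$. It has finitely many poles, which are simple and lie in $[0,\nu)$. It is $O(|s-\nu|^{-1/2})$ near $\nu$ and $O(|s|)$ at infinity.}
\smallskip

For $\eps=-1$ this follows from (\ref{Sminus}) and (\ref{decay}), the only possible poles being $0$ and $1$.

Let $\eps=1$. With the original cut, $\beta_-$ takes no value $\theta_1\in[\tilde\nu,\infty)$. Indeed, suppose $\beta_-(s)=\theta_1\ge\tilde\nu$. Then the real quadratic $Q(\theta_1,\cdot)$ is nonnegative on $\R$ and has its minimum at $\sigma=\re s$. By convexity,
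\[
0>Q(0)\ge Q(\theta_1,\sigma)-\theta_1\partial_1Q(\theta_1,\sigma),
\]
so $\partial_1Q(\theta_1,\sigma)>0$. But $\partial_1Q(\theta_1,\sigma)=-\re\sqrt{\Delta(s)}\le0$.

The new values of $\beta_-$ on $\Omega$ are close to its values on $[\nu,\ell^*]$ when $\omega$ is small. Together with (\ref{sheet}), this shows that on $\Omega$ the function $\beta_-$ avoids $[\tilde\nu,\infty)$, and that $\sup_\Omega\re\beta_-<\tilde\ell$. Thus Lemma \ref{alg}(c) applies to $\hat v_0$ and $\hat v_1$ in (\ref{Splus}). The term $\hat R$ is entire, and it is bounded when $\re\theta_1$ and $\re\theta_2$ are bounded above. The term $\hat f$ is a linear combination of the functions $(k_1-\theta_1)^{-1}(k_2-\theta_2)^{-1}$ with $k\in\{0,e_1,e_2\}$. Since $|\beta_-(s)|\to\infty$ with $|s|$, we get the bound at infinity.

Now regard (\ref{Splus}) as a function on the smooth conic $Q=0$. Its poles have $\theta_1\in[0,\tilde\nu)$ or $\theta_2\in\{0,1\}$. These are real points of the conic, at which $\theta_1$, respectively $\theta_2$, is a local coordinate. No $k\in\{0,e_1,e_2\}$ lies on the conic. So all the poles are simple. Real points have $s\le\nu$, and the choice of $s_0$ excludes poles with $s<0$. A local coordinate is $s$ for $s<\nu$, and $\sqrt{\nu-s}$ at $s=\nu$. This proves (P).

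iii) Let $\ell^*<\ell+1$ be admissible. We show that $w_1\in\cA_{\ell^*}$ and that (\ref{outgoing}) holds for $\nu\le\lambda<\ell^*$. Fix a small $\omega$. By (\ref{gain}),
\[
w_0=\int e^{\zeta z}m(d\zeta)+r(z),
\]
where the integral is in $\cE_{\omega/2}$ and $r$ has order greater than $\ell^*$. Put
\[
\varphi=w_1-\int\beta_+(\zeta)e^{\zeta z}m(d\zeta).
\]
By (\ref{kernel}), on the line $\re s=s_0$,
\begin{equation}\label{phihat}
\hat\varphi(s)=\int\frac{\beta_+(s)-\beta_+(\zeta)}{\zeta-s}\,m(d\zeta)+\beta_+(s)\hat r(s)+\Sigma(s).
\end{equation}

The right-hand side has property (P). Only the integral needs a check. The function $\beta_+$ is an affine function plus a holomorphic multiple of $\chi(s)=\sqrt{\nu-s}$. For $s\in\Omega$ and $\zeta\in K_{\omega/2}$, the arguments of $\chi(s)$ and $\chi(\zeta)$ differ by at most $\pi-\omega/4$. Hence
\[
\left|\frac{\chi(s)-\chi(\zeta)}{\zeta-s}\right|=\frac1{|\chi(s)+\chi(\zeta)|}\le\frac{|s-\nu|^{-1/2}}{\sin(\omega/4)} .
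\]
So the integral is holomorphic inside $\Omega$, is continuous up to the edges away from $\nu$, and satisfies the required bounds.

For $z\le0$ define
\[
\psi(z)=\int_{-\infty}^z\tfrac12(z-\xi)^2e^{\xi-z}\varphi(\xi)\,d\xi
=\frac1{2\pi i}\int_{\re s=s_0}\frac{\hat\varphi(s)}{(1+s)^3}\,e^{sz}ds .
\]
Then $\psi\in\cB$ and $(1+\partial_z)^3\psi=\varphi$. Shift the contour to $\re s=\ell^*$, or slightly to the left of it if $\ell^*$ is a pole or equals $\nu$. The poles contribute exponentials $e^{\lambda z}$ with $0\le\lambda<\nu$. The cut contributes an integral of $e^{sz}$ against an integrable density on the ray, which has no mass on $\R$. The remaining term has order at least $\ell^*$.

Applying $(1+\partial_z)^3$, we see that $\varphi$ has a representation (\ref{repr}) in $\cE_\omega$ for every $\ell'<\ell^*$, with no point masses in $[\nu,\infty)$. Since $\omega$ is arbitrarily small, both assertions about $w_1$ follow.

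iv) Suppose $\ell<\infty$. If some $\ell^*\in(\ell,\ell+1)$ were admissible, then iii) and (\ref{gain}) would give $h,w_0,w_1\in\cA_{\ell^*}$. This contradicts the choice of $\ell$.

So $\eps=1$, and $\re\beta_-(\sigma)\ge\tilde\ell$ for some $\sigma\in[0,\ell]$. In particular $\tilde\ell<\infty$. By symmetry, $\re\tilde\beta_-(\tilde\sigma)\ge\ell$ for some $\tilde\sigma\in[0,\tilde\ell]$. The point $\theta=(\tilde\sigma,\sigma)$ then satisfies
\[
0\le\theta_1\le\re\beta_-(\theta_2),\qquad 0\le\theta_2\le\re\tilde\beta_-(\theta_1).
\]
These inequalities imply $Q(\theta)\ge0$, $\partial_1Q(\theta)\le0$ and $\partial_2Q(\theta)\le0$. Hence $Q(0)\ge Q(\theta)-\theta\cdot\nabla Q(\theta)\ge0$, a contradiction.

Thus $\ell=\infty$, and likewise $\tilde\ell=\infty$ if $\eps=1$. Every $\ell^*$ is now admissible, and iii) gives (\ref{outgoing}). \qed
\end{proof}

Put $H=\pi h$. The non-real part of each measure in (\ref{repr}) lies in $\re\zeta\ge\nu$. So the terms of $H$ with exponents below $\nu$ form an ordinary asymptotic expansion of $h$. Since $\nu>1$, (\ref{size}) gives
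\[
u:=e^H-1=\sum_{\lambda\ge1}c_\lambda Z^\lambda,\qquad c_1\ne0 .
\]

Fix $\lambda$ and consider the numbers $V_n=[w_n+\partial_x^ng(0,\cdot)]_\lambda$. By (\ref{rec}) they satisfy the linear recurrence with characteristic polynomial $Q(\cdot,\lambda)$. If $\lambda<\nu$, then $V_n$ is a combination of $\beta_+(\lambda)^n$ and $\beta_-(\lambda)^n$. If $\lambda\ge\nu$, then $g$ does not contribute, and (\ref{outgoing}) gives $V_n=V_0\beta_+(\lambda)^n$. If $\lambda=0$, then $V_0=p_1-1$ and $V_1=p_1=\gamma V_0$, so $V_n=V_0\gamma^n$.

Applying $\pi$ to (\ref{paste}), we obtain the \emph{formal free-boundary problem}
\begin{equation}\label{formal}
\begin{aligned}
\sum_{\theta\in\Theta}A_\theta(1+u)^{\theta_1}Z^{\theta_2}&=p_1(1+u)+\eps p_2Z-1,\\
\sum_{\theta\in\Theta}\theta_1A_\theta(1+u)^{\theta_1}Z^{\theta_2}&=p_1(1+u).
\end{aligned}
\end{equation}
Here all $A_\theta$ are nonzero, and the set $\Theta$ has the following properties:
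\begin{itemize}
\item[--] it consists of zeros of $Q$ with real $\theta_2\ge0$, finitely many with $\theta_2$ below any bound;
\item[--] its only point with $\theta_2=0$ is $(\gamma,0)$, and $A_{(\gamma,0)}=p_1-1$;
\item[--] for each $\lambda>\nu$ it has at most one point with $\theta_2=\lambda$.
\end{itemize}
A point of $\Theta$ is non-real exactly when $\theta_2>\nu$.

\subsection{Arithmetic of Formal Solution}

\begin{statement}\label{nonreal}
The set $\Theta$ contains a non-real point.
\end{statement}

\begin{proof}
Suppose not. Then $\Theta$ is a finite subset of $\R^2$. Let $\Gamma\cong\Z^n$ be the group generated by $\Theta,e_1,e_2$. Its group algebra $\C[\Gamma]$, with basis $Y^\theta$, is a ring of Laurent polynomials in $n$ variables. Define a derivation and a homomorphism on it by
\[
\partial Y^\theta=\theta_1Y^\theta,\qquad \ev Y^\theta=e^{\theta_1H}Z^{\theta_2}.
\]
By (\ref{formal}), the nonzero element
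\[
F=\sum_{\theta\in\Theta}A_\theta Y^\theta-p_1Y^{e_1}-\eps p_2Y^{e_2}+1
\]
satisfies $\ev F=\ev\partial F=0$.

We use the theorem of Ax \cite{Ax}. In a differential field with constants $\C$, let $\xi_1,\dots,\xi_n$ be $\Q$-linearly independent modulo $\C$, and let $\zeta_i\ne0$ satisfy $\delta\zeta_i=\zeta_i\delta\xi_i$. Then $\C(\xi,\zeta)$ has transcendence degree at least $n+1$ over $\C$.

Adjoin $\log Z$ to the field of series; this adds no constants. Take $\xi_i=\theta_1H+\theta_2\log Z$ and $\zeta_i=\ev Y^\theta$, with $\theta$ running over a basis of $\Gamma$. The $\xi_i$ are independent modulo $\C$ because $H$ is not constant, and they lie in $\C(H,\log Z)$. So the image of $\ev$ has transcendence degree at least $n-1$. Its kernel is therefore a prime ideal of height one, generated by an irreducible element $P$.

The exponents of $P$ do not lie on one vertical line, since distinct powers of $Z$ are linearly independent. Nor do they lie on one horizontal line, since a nonzero exponential sum cannot vanish at the nonzero series $H=O(Z)$.

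The exponents of $\partial P$ are among those of $P$. So if $P$ divided $\partial P$, the quotient would be a constant, and the exponents would lie on a vertical line. Thus $P\nmid\partial P$. Since $P$ divides both $F$ and $\partial F$, we conclude that $P^2\mid F$.

Call a direction $\xi$ \emph{critical} if $\xi\cdot\theta$ attains its maximum over the exponents of $P$ more than once. Leading parts in a given direction multiply, and a binomial is square-free in $\C[\Gamma]$. So in a critical direction the Newton polygon of $F$ has an edge with at least three exponents. All exponents of $F$ satisfy $Q\le0$. By strict convexity, an exponent inside an edge has $Q<0$, so it is $0$, $e_1$ or $e_2$.

The lowest exponents of $F$ are $0$, $e_1$ and $\gamma e_1$. Thus $0$ is a vertex and $e_1$ is inside the bottom edge. Hence there are at most two critical directions, and if there are two, one of them is $(0,-1)$. A polygon with interior has at least three critical directions, and a segment has its two normals. So the Newton polygon of $P$ is a point or a horizontal segment, which we have excluded. \qed
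\end{proof}

Let $\theta^0$ be the non-real point of $\Theta$ with the least second coordinate, and call this coordinate $\lambda_0$. Compare the coefficients of $Z^\lambda$, $\lambda>0$, in (\ref{formal}). Since $(p_1-1)\gamma=p_1$ and $p_1(\gamma-1)=\gamma$, we get
\begin{equation}\label{coef}
\sum_{\theta_2=\lambda}A_\theta+T_0(\lambda)=\eps p_2\II_{\{\lambda=1\}},\qquad
\gamma c_\lambda+\sum_{\theta_2=\lambda}\theta_1A_\theta+T_1(\lambda)=0,
\end{equation}
where
\[
T_j(\lambda)=\sum\theta_1^jA_\theta\binom{\theta_1}{n}\,[Z^{\lambda-\theta_2}]u^n .
\]
The last sum is over $\theta\in\Theta$ and $n\ge1$ with $\theta_2+n\le\lambda$ and $(\theta_2,n)\ne(0,1)$. The bracket extracts a coefficient. So $T_j(\lambda)$ involves only points $\theta$ with $\theta_2<\lambda$ and coefficients $c_{\lambda'}$ with $\lambda'<\lambda$.

Let $\Lambda$ be the additive semigroup generated by $1$ and the finitely many $\theta_2\le\lambda_0$ with $\theta\in\Theta$. For $\lambda>\lambda_0$, the sums over $\theta_2=\lambda$ in (\ref{coef}) have at most one term. Induction therefore shows that all $\theta_2$, and all exponents of $u$ and $H$, lie in $\Lambda$.

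The next lemma is a variant of Cassels' embedding theorem \cite{Cs}. Densities are taken within the set of primes.

\begin{lemma}\label{embed}
Let $K_0\subset\R$ be a finitely generated field and $E\subset K_0\setminus\{0\}$ a finite set. The primes $q\equiv3\pmod4$ for which some embedding $K_0\to\Q_q$ maps $E$ to units have positive lower density.
\end{lemma}

\begin{proof}
Write $K_0=\Q(\xi,\zeta)$, where $\xi=(\xi_1,\dots,\xi_k)$ is algebraically independent and $\zeta$ has a monic minimal polynomial $M(\xi,Y)\in\Z[\xi][Y]$. Choose a nonzero $N\in\Z[\xi]$, divisible by the discriminant of $M$, such that $E\cup E^{-1}\subset\Z[\xi,\zeta,1/N]$. Since $\zeta$ is a simple real root, there is a rational point $\xi'$ near $\xi$ such that $N(\xi')\ne0$ and $M(\xi',Y)$ has a real root.

In the splitting field of $(Y^2+1)M(\xi',Y)$, complex conjugation fixes this root and moves $i$. By Chebotarev's theorem, the primes $q$ with this Frobenius class have positive density. For all large such $q$ we have $q\equiv3\pmod4$, the number $N(\xi')$ is a unit, and $M(\xi',Y)$ has a simple root modulo $q$. Send $\xi$ to an algebraically independent tuple in $\Z_q$ congruent to $\xi'$, and lift the root by Hensel's lemma. This embeds $K_0$ in $\Q_q$ and maps $\Z[\xi,\zeta,1/N]$ into $\Z_q$. \qed
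\end{proof}

\begin{theorem}\label{arith}
Let $d=2$ and let {\rm(\ref{ass})} hold. Then the coefficients of the series $H$ lie in no finitely generated subfield of $\C$.
\end{theorem}

\begin{proof}
Suppose that they do. Then so do the $c_\lambda$. Let $E$ be the finite set of nonzero real and imaginary parts of the numbers
\[
a_{ij},\ \mu_i,\ \rho,\ p_1,\ p_2,\ \gamma,\ c_1,\qquad\text{and}\qquad
\theta_1,\ \theta_2,\ A_\theta\quad(\theta\in\Theta,\ \theta_2\le\lambda_0).
\]
Choose a finitely generated field $K_0\subset\R$ which contains $E$ and such that $K=K_0(i)$ contains all $c_\lambda$. Note that $\Lambda\subset K_0$. For $\theta_2>\lambda_0$, equations (\ref{coef}) give $A_\theta$ and $\theta_1A_\theta$ in terms of the $c_\lambda$ and of the earlier points of $\Theta$. By induction, $A_\theta\in K$ and $\theta_1\in K$ for all $\theta\in\Theta$. Consequently,
\begin{equation}\label{square}
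-\Delta(\theta_2)=(a_{11}\im\theta_1)^2\ \text{ is a square in $K_0$ for each non-real $\theta\in\Theta$.}
\end{equation}

i) We show that $\Theta$ has many points. Take a prime $q$ and an embedding given by Lemma \ref{embed}. Extend the embedding to $K\to\Q_q(i)$. This extension of $\Q_q$ is unramified, so $|\xi+i\xi'|_q=\max(|\xi|_q,|\xi'|_q)$ for $\xi,\xi'\in\Q_q$.

All elements of $\Lambda$ are $q$-adic integers. So is each $\theta_1$, being a root of the monic polynomial $2Q(\cdot,\theta_2)/a_{11}$. If $\theta$ is real, then $\theta_1\in\Z_q$, and all $\binom{\theta_1}{n}$ are integral. If $\theta$ is non-real, they are integral at least for $n<q$.

In $T_j(\lambda)$ a non-real $\theta$ occurs only with $n\le\lambda-\lambda_0$. The $A_\theta$ with $\theta_2\le\lambda_0$ are integral and $\gamma$ is a unit. Hence induction in (\ref{coef}) shows that $c_\lambda$ and the $A_\theta$ with $\theta_2=\lambda$ are integral for all $\lambda<\lambda_0+q$.

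It follows that every term of $T_0(\lambda_0+q)$ is integral, except possibly
\[
A_{\theta^0}\binom{\theta^0_1}{q}c_1^q .
\]
Here $A_{\theta^0}$ and $c_1$ are units. Each $\theta_1^0-k$ with $k\in\Z$ is also a unit, because its imaginary part is one. So this term has absolute value $|q!|_q^{-1}=q$, and it cannot cancel. Thus $T_0(\lambda_0+q)\ne0$. By (\ref{coef}), $\Theta$ has a point with $\theta_2=\lambda_0+q$.

Put $D(n)=-\Delta(\lambda_0+n)$. By (\ref{square}), $D(q)$ is a square in $K_0$ for a set of primes $q$ of positive lower density.

ii) We show that this is impossible. The polynomial $D$ is a quadratic over $K_0$ with distinct roots. By Lemma \ref{embed}, there are infinitely many primes $r\ge13$ with an embedding $K_0\to\Q_r$ under which $D$ reduces to a quadratic with distinct roots modulo $r$.

For such a quadratic, the Legendre symbols of its $r$ values add up to $\pm1$, and at most two values are zero. So $D(n)$ is a non-residue for at least $(r-5)/2\ge(r-1)/3$ nonzero classes $n$ modulo $r$. An integer $n$ for which $D(n)$ is a square in $K_0$ avoids these classes.

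Use $k$ such primes $r$. By the Chinese remainder theorem and the prime number theorem for progressions, the primes $q$ for which $D(q)$ is a square have upper density at most $(2/3)^k$. Since $k$ is arbitrary, this contradicts i). \qed
\end{proof}

\subsection{Optimal Strategies in Investment Timing Problem}

We return to an arbitrary number of factors. The link between Theorem \ref{arith} and differential equations is classical \cite{Hu,Os}. We include the short proof.

\begin{lemma}\label{hurwitz}
Let the exponents of a series $H$ lie in a finitely generated semigroup $\Lambda\subset[0,\infty)$. Suppose that $P(H,\delta H,\dots,\delta^nH)=0$ for a nonzero polynomial $P$ over $\C$. Then the coefficients of $H$ lie in a finitely generated field.
\end{lemma}

\begin{proof}
Take $P$ of least total degree. Let $P_j$ be its partial derivative in the variable $\delta^jH$, evaluated at $H$. Not all $P_j$ vanish. Let $k$ be the least exponent occurring in them. The polynomial $l(\lambda)=\sum_j\lambda^j[Z^k]P_j$ is nonzero.

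For $\lambda\in\Lambda$, let $H_\lambda$ be the sum of the terms of $H$ with exponents below $\lambda$. For $\lambda>k$, Taylor's formula at $H$ gives
\[
[Z^{k+\lambda}]P(H_\lambda,\dots,\delta^nH_\lambda)=-l(\lambda)\,[Z^\lambda]H .
\]
So for large $\lambda$ the coefficient $[Z^\lambda]H$ lies in the field generated by the earlier coefficients, the generators of $\Lambda$, and the coefficients of $P$ and $l$. \qed
\end{proof}

\begin{theorem}\label{main}
Consider problem {\rm(\ref{prob})} with $I>0$ and $\eps_1=1$, under assumptions {\rm(\ref{ass})}. A threshold strategy with a differentially algebraic index that is optimal for all initial states exists if and only if $d=1$. Moreover, for $d\ge2$:
\begin{itemize}
\item[\rm(a)] $b$ is not differentially algebraic on any open part of $\cD$;
\item[\rm(b)] a nonconstant differentially algebraic function, defined near a point of the optimal boundary, is not constant on the boundary near that point;
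\item[\rm(c)] $V$ is not differentially algebraic on any open part of $\cC$;
\item[\rm(d)] for every differentially algebraic $J$ on $(0,\infty)^d$, every level $p$ and every initial state $y\in\cC$, the strategy $\tau_{J,p}$ is strictly suboptimal.
\end{itemize}
\end{theorem}

\begin{proof}
For $d=1$ take $J(y)=y$ and $p=p_1$. Let $d\ge2$.

(a) Suppose that $b$ is differentially algebraic on an open part of $\cD$, and hence on all of $\cD$. With $\partial_z=y_2\partial/\partial y_2$, the functions $\partial_z^k\log b$, $k\ge1$, lie in a field of finite transcendence degree. So there is a nonzero polynomial $P$ with constant coefficients such that
\[
P(\partial_z\log b,\dots,\partial_z^n\log b)=0\quad\text{on }\cD .
\]
Fix $0<y_2<p_2$ and let $y_3,\dots,y_d\to0$. By continuity, $b$ tends to the boundary of the two-factor problem, which is positive there. The bounds of Lemma \ref{reg} and the Arzel\`a--Ascoli theorem show that the derivatives in $z$ converge too. Thus $P(h',\dots,h^{(n)})=0$ for $z<0$.

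By Statement \ref{expansion} and Lemma \ref{alg}(b), we get $P(\delta H,\dots,\delta^nH)=0$. Lemma \ref{hurwitz} now contradicts Theorem \ref{arith}.

(b) Suppose that such a function $J$ equals $p$ on the boundary near the given point. Since $J$ is analytic and nonconstant, there is a least $k\ge1$ for which $\partial_{y_1}^kJ$ does not vanish identically there. Then $J_1=\partial_{y_1}^{k-1}(J-p)$ satisfies $J_1(b(y'),y')=0$, and $\partial_{y_1}J_1\ne0$ on an open piece of the boundary.

By implicit differentiation, all derivatives of $b$ of positive order are rational functions of the restrictions to this piece of the derivatives of $J$. Restriction preserves algebraic relations, so it does not increase the transcendence degree. Hence $b$ is differentially algebraic, contrary to (a).

(c) If $V$ were differentially algebraic on an open part of the connected set $\cC$, then $W=V-g$ would be so on $\cC$. By (R), $W$ continues analytically across the optimal boundary. It vanishes there and is not constant, contrary to (b).

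(d) It\^o's formula in Krylov's form \cite{Kr}, localization and Fatou's lemma give, for every stopping time $\tau$,
\[
V(y)-\E^yg(X_\tau)e^{-\rho\tau}\II_{\{\tau<\infty\}}\ge
\E^yW(X_\tau)e^{-\rho\tau}\II_{\{\tau<\infty\}}+\E^y\!\int_0^\tau\! e^{-\rho t}(f\II_{\cS})(X_t)\,dt .
\]
The affine function $f$ is positive in the interior of $\cS$. So an optimal $\tau$ almost surely neither stops in $\cC$ nor lets the process enter the interior of $\cS$ beforehand.

Suppose that $\tau_{J,p}$ is optimal for some $y\in\cC$. The diffusion is nondegenerate, so it stays near any given continuous path with positive probability. Since $\cC$ is connected, $J>p$ at a point of $\cC$ would lead to stopping in $\cC$. Hence $J\le p$ on $\cC$.

If $J<p$ at a point of the optimal boundary, then $J<p$ in a ball around it. With positive probability the process passes through $\cC$ into this ball, and then into the interior of $\cS$ without leaving the ball. It then enters the interior of $\cS$ before stopping, which is impossible. Hence $J=p$ on the optimal boundary. By (b), $J\equiv p$. But then $\tau_{J,p}=0$, which is not optimal in $\cC$. \qed
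\end{proof}

\begin{remark}
The constants in a differentially algebraic formula may be arbitrary real numbers. So the theorem also excludes formulas containing finitely many numerically fitted parameters. Part (b) is local, so it excludes boundaries pieced together from such formulas as well.
\end{remark}

\begin{remark}
The theorem does not exclude infinite series, definite integrals depending on $y$ as a parameter, or functions of $y$ such as Euler's gamma function. It does not cover degenerate covariance matrices, for which closed forms can exist, for example when all factors are proportional. The assumption $I>0$ matters too. For $I=0$ homogeneity removes one factor, and this is why the two-factor model of \cite{MS} is solvable.
\end{remark}

\begin{example}
Let $d=2$. The linear rules of \cite{OS,HO} have polynomial indices. The quasi-analytical method of \cite{AP} pastes one power $Ay_1^{\theta_1}y_2^{\theta_2}$ with $Q(\theta)=0$ smoothly to $g$ at each point. This forces $\theta=(y_1,\eps y_2)/g(y)$, so the resulting curve lies on the conic
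\[
g(y)^2\,Q\bigl(y_1/g(y),\ \eps y_2/g(y)\bigr)=0 .
\]
By Theorem \ref{main}, under (\ref{ass}) none of these curves shares an arc with the optimal boundary. The same is true of every curve $\sum_kA_ky_1^{r_k}y_2^{s_k}=0$ given by a finite nonzero sum of real powers, and of every envelope obtained by solving a finite nondegenerate system of such equations.
\end{example}

\end{document}
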